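# Towards Global Convergence of Iterated Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines a classical clustering procedure: compare $n$ objects through their similarities to all objects, and repeat. With Pearson correlation, the procedure is known as CONCOR. Since 1968 it has been observed to end in a $\pm1$ matrix that splits the objects into two groups, but global convergence has been proved only for $n\le4$. We give global convergence theorems for every $n$.

We first show that CONCOR with a damped update, whose step size does not depend on $n$, converges to a split for almost every input. The proof is a volume argument, and it also gives a smoothed bound on the number of steps. Next, we settle the problem for cosine similarity without damping: every input converges, and almost every input converges to a $\pm1$ matrix. Finally, we show that undamped CONCOR converges on every data set with three columns. Undamped CONCOR on general data is not resolved here.

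## 1 Introduction

This paper examines what happens when a similarity matrix is repeatedly replaced by the similarities between its rows. Let $R$ be the correlation matrix of $n$ objects. Row $i$ of $R$ describes object $i$ by its relation to all objects, and correlating the rows gives a new correlation matrix. The iteration is due to McQuitty [13]. Breiger, Boorman and Arabie [7] named it CONCOR and used it to find blocks in networks.

**The convergence problem.** In experiments, the iterates tend to a matrix $ss^\top$ with $s\in\{\pm1\}^n$, and $s$ is the output clustering. Chen [8, Section 3.2] asks whether the sequence always converges and whether its limit has this form. Kruskal [12] proved convergence from a neighborhood of such a matrix. Global results are recent and cover only $n=3$ [3] and $n=4$ [10].

**Two convergent iterations.** First, we keep Pearson centering and damp the update, by adding the covariances of the rows to the current matrix. For every $n$, every step size $\eta\le1/8$ and almost every input, the iterates converge to a split into two nonempty groups (Theorem 3.2).

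Second, we keep the full update and use cosine similarity. The iterates now converge for every input, and almost always to a $\pm1$ matrix (Theorem 4.1). If the data are centered once at the start, both groups are nonempty. We know of no earlier global theorem for either iteration.

**The original algorithm.** For undamped CONCOR our results are partial. It converges, for every $n$, on all data closed under negation (Corollary 4.2) and on all data with three columns (Theorem 5.1). We do not settle its behavior on general data.

**Additional remarks**

*A volume argument.* The iterations can be viewed as changing the metric on a fixed set of vectors. This map on metrics is injective, and we bound its Jacobian from below. Metrics that leave the objects unclustered occupy too little volume to contain the images of a set of positive measure forever. The argument needs neither a Lyapunov function nor a classification of fixed points.

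*Worst-case data.* Only the initial metric has to be generic. The data may contain duplicates or lie in special position.

## 2 Preliminaries

**Our model.** Let $n\ge2$. For a positive semidefinite matrix $K$ with positive diagonal, let $\mathsf N(K)_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$. Let $J=I-\mathbf 1\mathbf 1^\top/n$. The covariance matrix of the rows of $R$ is $RJR/n$. We study three updates:

$$
\begin{aligned}
\text{CONCOR:}\quad & R\mapsto \mathsf N(RJR/n),\\
\text{Damped-CONCOR:}\quad & R\mapsto \mathsf N(R+\eta RJR/n),\\
\text{Cosine:}\quad & R\mapsto \mathsf N(R^2/n).
\end{aligned}
$$

CONCOR is defined whenever $R\ne\mathbf 1\mathbf 1^\top$, because no other correlation matrix has a constant row. We write $R_t$ for the $t$-th iterate.

*Vectors.* Write $R_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^d$, where $d\ge2$. The symbol $\mathbb E$ denotes the average over $i$, or over ordered pairs $(i,j)$. Let

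$$
\mu=\mathbb Ev_i,\qquad w_i=v_i-\mu,\qquad \Sigma=\mathbb E\,w_iw_i^\top,\qquad M=\mathbb E\,v_iv_i^\top,
$$

$$
\tau=\operatorname{tr}\Sigma=1-|\mu|^2=\mathbb E(1-R_{ij}).
$$

Each update has the form

$$
v_i'=B^{1/2}v_i/b_i,\qquad b_i^2=v_i^\top Bv_i, \tag{1}
$$

with $B=\Sigma$, $B=I+\eta\Sigma$ and $B=M$, respectively. Primes denote quantities after one step.

*Metrics.* Fix unit vectors $u_1,\dots,u_n\in\mathbb R^d$. For a positive definite matrix $P$, let $|u|_P^2=u^\top Pu$. Let $R(P)$ be the Gram matrix of the vectors $v_i=P^{1/2}u_i/|u_i|_P$. With $B$ computed from these vectors, one step sends $R(P)$ to $R(\Psi(P))$, where

$$
\Psi(P)=P^{1/2}BP^{1/2}.
$$

We write $P_t=\Psi^t(P_0)$. Volumes refer to Lebesgue measure on symmetric matrices, with the inner product $\langle H,H'\rangle=\operatorname{tr}(HH')$.

**Our problem.** A *sign matrix* is a matrix $ss^\top$ with $s\in\{\pm1\}^n$. It is a *split* if $s$ takes both values. We ask whether $R_t$ converges, and whether the limit is a split. The quantity

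$$
\omega(R)=\max_{i,j}\sqrt{1-R_{ij}^2}
$$

vanishes exactly on sign matrices.

### 2.1 Derivatives, volumes and a convergence criterion

Let $\operatorname{sym}(X)=(X+X^\top)/2$. Define a linear operator on symmetric matrices by

$$
L(H)=H\Sigma+\Sigma H-\mathbb E\big[(v_i^\top Hv_i)\operatorname{sym}(v_iw_i^\top)\big].
$$

Define $L_0$ in the same way, with $(M,v_i)$ in place of $(\Sigma,w_i)$.

**Lemma 2.1.** *Let $\mathcal D=I+\eta L$ for Damped-CONCOR and $\mathcal D=L_0$ for Cosine. The Jacobian determinant of $\Psi$ is $\det\mathcal D$. If $\langle H,\mathcal DH\rangle>0$ for all $P$ and all $H\neq0$, then $\Psi$ is injective.*

**Proof.** The matrix $P^{1/2}\Sigma P^{1/2}$ is the covariance of the vectors $Pu_i/|u_i|_P$, and $P^{1/2}MP^{1/2}$ is their second moment. In the direction $P^{1/2}HP^{1/2}$, these vectors have derivative $P^{1/2}\big(Hv_i-\tfrac12(v_i^\top Hv_i)v_i\big)$. Hence $\Psi$ has derivative $P^{1/2}(\mathcal DH)P^{1/2}$, which gives the determinant.

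For injectivity, take distinct $P,\tilde P$. Put $Z=\tilde P^{-1}-P^{-1}$ and $P(s)=(P^{-1}+sZ)^{-1}$ for $s\in[0,1]$. With $H=-P(s)^{1/2}ZP(s)^{1/2}$,

$$
\frac{d}{ds}\langle Z,\Psi(P(s))\rangle=-\langle H,\mathcal DH\rangle<0.
$$

So $\Psi(P)\ne\Psi(\tilde P)$. $\square$

Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $P$, and let $x(P)=(\log\ell_1,\dots,\log\ell_d)$. Define

$$
\Gamma(P)=(\ell_1\ell_2)^{d-1/2}\prod_{k=3}^d\ell_k^{\,d+1-k}.
$$

We use the Weyl integration formula [5]: for measurable $f\ge0$,

$$
\int f(P)\,dP=c_d\int_{\ell_1>\dots>\ell_d>0}\int f(O\operatorname{diag}(\ell)O^\top)\,dO\,\prod_{k<l}(\ell_k-\ell_l)\,d\ell. \tag{2}
$$

Here $dO$ is the Haar probability measure on orthogonal matrices, and $c_d$ depends only on $d$. The next lemma bounds the volume of the metrics that leave the objects unclustered.

**Lemma 2.2.** *For every $\omega_0>0$ and every measurable $g\ge0$,*

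$$
\int_{\omega(R(P))>\omega_0}\frac{g(x(P))}{\Gamma(P)}\,dP\le c_d\,\frac{2n\sqrt d}{\omega_0}\int_{\mathbb R^d}g(x)\,dx.
$$

**Proof.** Let $o$ be a top unit eigenvector of $P$. The sine of the angle between the lines through $v_i$ and $o$ is at most $\sqrt{\ell_2/\ell_1}/|\langle o,u_i\rangle|$. This sine is a metric on lines. So $\omega(R(P))>\omega_0$ forces

$$
|\langle o,u_i\rangle|<\frac2{\omega_0}\sqrt{\ell_2/\ell_1}\quad\text{for some } i.
$$

A uniform unit vector satisfies $\Pr[|\langle o,u_i\rangle|\le y]\le y\sqrt d$. The event above therefore has Haar probability at most $(2n\sqrt d/\omega_0)\sqrt{\ell_2/\ell_1}$. Also

$$
\prod_{k<l}(\ell_k-\ell_l)\,d\ell\le\prod_k\ell_k^{\,d+1-k}\,dx=\Gamma(P)\sqrt{\ell_1/\ell_2}\,dx.
$$

Insert both bounds in (2). $\square$

Sections 4 and 5 also use a local form of the criterion of Absil, Mahony and Andrews [1]. Appendix B recalls its proof.

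**Lemma 2.3.** *Let $f$ be real-analytic on a real-analytic submanifold of Euclidean space. Let $(z_t)$ be a sequence on it with an accumulation point $z_*$ on it, and with $f(z_t)$ nondecreasing. Suppose that for some $c>0$, whenever $z_t$ lies in a fixed neighborhood of $z_*$,*

$$
f(z_{t+1})-f(z_t)\ge c|z_{t+1}-z_t|^2,\qquad |z_{t+1}-z_t|\ge c|\nabla f(z_t)|.
$$

*Then $z_t\to z_*$.*

## 3 Convergence of Damped-CONCOR

This section shows that Damped-CONCOR almost always finds a split. Some inputs must be excluded.

**Example 3.1.** Take the four vectors $\pm a,\pm b$, with $\rho=\langle a,b\rangle$. One step gives

$$
\rho'=\frac{(1+\eta)\rho}{1+\eta(1+\rho^2)/2}.
$$

The input $\rho=0$ is a fixed point and is not a sign matrix. Every other value tends to $\pm1$.

*Intuition behind the proof.* The trace of $L$ equals $d\tau$ for every configuration. To first order in $\eta$, volume therefore grows like $(\det P_t)^d$. By Lemma 2.2, the volume available to unclustered metrics grows only like $(\det P_t)^{d-1/2}$, up to logarithmic factors.

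**Theorem 3.2.** *Let $0<\eta\le1/8$, and let $u_1,\dots,u_n\in\mathbb R^d$ be unit vectors that are not all equal.*

*(a) For almost every $P_0$, Damped-CONCOR started at $R(P_0)$ converges to a split.*

*(b) Let $0<\sigma\le1$, and let $P_0$ be uniform on $\{I\preceq P\preceq(1+\sigma)I\}$. Put*

$$
\tau_*=\min\Big\{\frac{\tau(R(I))}2,\ \frac1{25n^3}\Big\}.
$$

*For every $t$, with probability at least*

$$
1-\frac{4n}{\sqrt{\tau_*}}\Big(\frac{32d}{\sigma}\Big)^{d^2}e^{-\eta\tau_*t/24},
$$

*there is a split $ss^\top$ such that $\max_{i,j}|(R_{t+k})_{ij}-s_is_j|\le e^{-\eta k/(2n)}$ for all $k\ge0$.*

**Interpreting the result.** Every correlation matrix has the form $R(I)$ with $d\le n$. After a random perturbation of size $\sigma$, the iteration reaches accuracy $\varepsilon$ with probability $1-\delta$ within $\operatorname{poly}(n,1/\eta,1/\tau)\log(2/(\sigma\delta\varepsilon))$ steps. Here $1-\tau$ is the mean entry of the input.

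The main estimate is the following.

**Lemma 3.3.** *For $0<\eta\le1/8$, the symmetric part of $I+\eta L$ is positive definite, and*

$$
\det(I+\eta L)\ge\det(I+\eta\Sigma)^{d-1/3}.
$$

**Proof.** We drop the index $i$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$. The operator $\mathcal K(H)=H\Sigma+\Sigma H$ has eigenvalues $\lambda_k+\lambda_l$ for $k\le l$. Let $S$ be the symmetric part of $L$.

*Step 1: the trace.* Since $|v|=1$ and $\mathbb E\langle v,w\rangle=\tau$,

$$
\operatorname{tr}S=(d+1)\tau-\mathbb E\langle vv^\top,\operatorname{sym}(vw^\top)\rangle=d\tau. \tag{3}
$$

*Step 2: two-sided bounds.* Using $v^\top Hv=\mu^\top H\mu+\langle v+\mu,Hw\rangle$, we get

$$
\langle H,SH\rangle=2\mathbb E|Hw|^2-\langle H,\mu\mu^\top\rangle\langle H,\Sigma\rangle-\mathbb E\big[\langle v+\mu,Hw\rangle\langle v,Hw\rangle\big].
$$

The first term is $\langle H,\mathcal KH\rangle$. The product inside the last expectation is at most $2|Hw|^2$. With $y=\langle v,Hw\rangle$ and $z=\langle w,Hw\rangle$, this product equals $(2y-z)y$, so it is at least $-z^2/8$.

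Let $\kappa=|\mu|^2\|\Sigma\|_F\le\tau(1-\tau)$. If $\kappa=0$, the middle term vanishes. Otherwise, let $X$ and $Y$ be $\mu\mu^\top$ and $\Sigma$ scaled to unit Frobenius norm. Then $\langle X,Y\rangle\ge0$, and

$$
\langle H,\mu\mu^\top\rangle\langle H,\Sigma\rangle=\frac\kappa4\big(\langle H,X+Y\rangle^2-\langle H,X-Y\rangle^2\big).
$$

It follows that

$$
-N_-\preceq S\preceq\mathcal K+N_+, \tag{4}
$$

where $N_\pm\succeq0$, the operator $N_-$ has rank at most one and trace at most $\kappa$, and

$$
\nu:=\operatorname{tr}N_+\le\frac\kappa2+\frac{\mathbb E|w|^4}8\le\tau\Big(1-\frac{3\tau}4\Big)\le\min\{\tau,1/3\}.
$$

Here we used $|w|^2\le(1+|\mu|)^2\le2(2-\tau)$. Since $\kappa\le1/4$, (4) shows that $I+\eta S\succ0$.

*Step 3: the determinant.* Let $\psi(x)=x-\log(1+x)$. This function is nonnegative, decreasing on $(-1,0]$ and increasing on $[0,\infty)$. By (4), $S$ has at most one negative eigenvalue, and that eigenvalue is at least $-\kappa$. Comparing ordered eigenvalues gives

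$$
\operatorname{tr}\psi(\eta S)\le\operatorname{tr}\psi\big(\eta(\mathcal K+N_+)\big)+\psi(-\eta\kappa).
$$

The last term is at most $\eta^2\kappa^2\le\eta^2\tau/6$. We have $0\le\psi'(x)\le x$ for $x\ge0$, and $\|\mathcal K\|\le2\tau$. Integrating along $\mathcal K+sN_+$ for $s\in[0,1]$ gives

$$
\operatorname{tr}\psi\big(\eta(\mathcal K+N_+)\big)-\operatorname{tr}\psi(\eta\mathcal K)\le\eta^2\nu\,(2\tau+\nu/2)\le\tfrac56\eta^2\tau.
$$

Let $G=\operatorname{tr}\psi(\eta\Sigma)\le\eta^2\tau/2$. The inequality $\psi(a+b)\le\psi(a)+\psi(b)+ab$ for $a,b\ge0$ gives

$$
\operatorname{tr}\psi(\eta\mathcal K)\le(d+1)G+\eta^2\tau.
$$

Combining these bounds with (3),

$$
\log\det(I+\eta S)=\eta d\tau-\operatorname{tr}\psi(\eta S)\ge d(\eta\tau-G)-\tfrac52\eta^2\tau.
$$

Now $\log\det(I+\eta\Sigma)=\eta\tau-G\ge\frac{15}{16}\eta\tau$, while $\frac52\eta^2\tau\le\frac5{16}\eta\tau$. This proves the bound for $I+\eta S$.

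The Ostrowski–Taussky inequality [11] says that a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. So the bound holds for $I+\eta L$. $\square$

We also need to stay away from the all-ones matrix, and to converge once near a split. Appendix A proves the next two lemmas. For CONCOR, local convergence is due to Kruskal [12]; see also [4].

**Lemma 3.4.** *Write $\tau_t=\tau(R_t)$, and assume $\tau_0>0$. For Damped-CONCOR with $\eta\le1/8$, we have $\tau_t\ge\min\{\tau_0,1/(4n^3)\}$. For CONCOR, $\tau_t\ge n^{-3}$ when $t\ge1$. Moreover, $\tau(R(P))\ge\tau(R(I))/2$ whenever $I\preceq P\preceq2I$.*

**Lemma 3.5.** *Suppose that $\omega(R)\le1/(20\sqrt n)$ and that $s_i=\operatorname{sign}R_{1i}$ takes both values. Then $R$ and $R'$ have the sign pattern $ss^\top$. For Damped-CONCOR with $\eta\le1/8$, we have $\omega(R')\le e^{-2\eta/(5n)}\omega(R)$. For CONCOR, $\omega(R')\le\omega(R)/2$.*

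**Proof of Theorem 3.2.** We prove (b) first. By Lemma 3.4, $\tau_t\ge\tau_*$ for all $t$. Put $\omega_0=\sqrt{\tau_*}/2$, which is at most $1/(20\sqrt n)$.

Suppose $\omega(R_t)\le\omega_0$. If all $(R_t)_{1i}$ were positive, then $\tau_t\le\mathbb E|v_i-v_1|^2\le2\omega_0^2<\tau_*$, which is impossible. So Lemma 3.5 applies at time $t$ and at all later times. Since $1-|R_{ij}|\le\omega(R)^2$, the conclusion of (b) follows.

It remains to bound the volume of

$$
E=\{P_0:\ I\preceq P_0\preceq(1+\sigma)I,\ \ \omega(R_t)>\omega_0\}.
$$

By Lemmas 2.1 and 3.3, $\Psi^t$ is injective. Its Jacobian is at least

$$
(\det P_t/\det P_0)^{d-1/3}\ge2^{-d^2}\,\Gamma(P_t)\,(\det P_t)^{1/6}.
$$

Here we used $P_t\succeq I$, which gives $\Gamma(P_t)\le(\det P_t)^{d-1/2}$. Each step increases $\log\det P$ by at least $\eta\tau_*/2$.

Let $\mathcal X=\{x\ge0:\sum_kx_k\ge\eta\tau_*t/2\}$. Changing variables and applying Lemma 2.2,

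$$
\operatorname{vol}(E)\le2^{d^2}c_d\frac{2n\sqrt d}{\omega_0}\int_{\mathcal X}e^{-\sum_kx_k/6}\,dx\le2^{d^2}c_d\frac{2n\sqrt d}{\omega_0}\,12^d\,e^{-\eta\tau_*t/24}.
$$

The set $\{I\preceq P\preceq(1+\sigma)I\}$ has volume at least $c_d(\sigma/(2d))^{d^2}$. To see this, divide $[1,1+\sigma]$ into $2d$ equal intervals and restrict the eigenvalues in (2) to alternate intervals. Dividing the two bounds, and using $12^d\sqrt d\le8^{d^2}$, proves (b).

Letting $t\to\infty$ proves (a) on $\{I\preceq P\preceq2I\}$. Replacing $u_i$ by $Au_i/|Au_i|$ proves it on $\{A^\top A\preceq P\preceq2A^\top A\}$ for every invertible $A$. Countably many such sets cover all positive definite matrices. $\square$

**Corollary 3.6.** *For $0<\eta\le1/8$, Damped-CONCOR converges to a split from almost every $n\times n$ correlation matrix. For each $p\ge3$, the same holds from the row correlation matrix of almost every $n\times p$ data matrix.*

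**Proof.** For the first claim, let the $u_i$ be the standard basis of $\mathbb R^n$. Then $R(P)=\mathsf N(P)$, and $P\mapsto(\mathsf N(P),\operatorname{diag}P)$ is a diffeomorphism.

For the second, write the centered rows in an orthonormal basis of $\mathbf 1^\perp$, giving $U\in\mathbb R^{n\times(p-1)}$. The map $A\mapsto AA^\top$ is a submersion on invertible matrices. So for almost every $U$, Theorem 3.2 shows that $UA$ leads to a split for almost every $A$. By Fubini's theorem, some invertible $A$ works for almost every $U$. The map $U\mapsto UA$ is a linear isomorphism, so the claim follows. $\square$

## 4 Convergence with cosine similarity

With cosine similarity no damping is needed, and convergence has no exceptions.

**Theorem 4.1.** *(a) Cosine converges from every correlation matrix.*

*(b) Let $u_1,\dots,u_n$ span $\mathbb R^d$. For almost every $P_0$, the limit from $R(P_0)$ is a sign matrix. If the origin lies in the convex hull of the $u_i$, this sign matrix is a split.*

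As in Corollary 3.6, part (b) covers almost every correlation matrix. The convex hull condition holds when the $u_i$ are obtained by subtracting the mean object from the data and normalizing.

**Proof of (a).** We apply Lemma 2.3 to the frame potential $f=\operatorname{tr}M^2$ [6] on the product of $n$ unit spheres. Its gradient in $v_i$ is $4g_i/n$, where $g_i=Mv_i-b_i^2v_i$. Note that $1/n\le b_i^2\le1$. By convexity,

$$
\operatorname{tr}M'^2-\operatorname{tr}M^2\ge2\operatorname{tr}M(M'-M)=2\,\mathbb E\,\frac{v_i^\top M^2v_i-b_i^4}{b_i^2}\ge2\,\mathbb E|g_i|^2.
$$

Also $g_i=b_i(M^{1/2}+b_iI)(v_i'-v_i)$, so

$$
\tfrac1n|v_i'-v_i|\le|g_i|\le2|v_i'-v_i|.
$$

Both conditions of Lemma 2.3 hold, and compactness supplies an accumulation point. $\square$

**Proof of (b).** We show that limits of rank $r\ge2$ occur only on a null set. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $M$. They are the nonzero eigenvalues of $R/n$.

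*Step 1: the Jacobian.* Write $L_0=\mathcal K-\mathcal T$, where $\mathcal K(H)=HM+MH$. Both operators are symmetric, and

$$
0\le\langle H,\mathcal TH\rangle=\mathbb E(v_i^\top Hv_i)^2\le\mathbb E|Hv_i|^2=\tfrac12\langle H,\mathcal KH\rangle.
$$

So $\Psi$ is injective by Lemma 2.1, and $\mathcal K^{-1}\mathcal T$ has its eigenvalues in $[0,1/2]$. On this interval $1-y\ge4^{-y}$. Hence

$$
\det L_0\ge4^{-\operatorname{tr}(\mathcal K^{-1}\mathcal T)}\det\mathcal K.
$$

Moreover,

$$
\det\mathcal K=\prod_{k\le l}(\lambda_k+\lambda_l)\ge2^d\Big(1+\frac{\lambda_2}{\lambda_1}\Big)\prod_k\lambda_k^{d+1-k}\ge2^{d+1}\Gamma(M).
$$

Let $v_{ik}$ be the coordinates of $v_i$ in an eigenbasis of $M$. Then

$$
\operatorname{tr}(\mathcal K^{-1}\mathcal T)=\sum_{k,l}\frac{\mathbb E\,v_{ik}^2v_{il}^2}{\lambda_k+\lambda_l}.
$$

Consider an orbit whose limit has rank $r$. Since $1/(\lambda_k+\lambda_l)\le(1/\lambda_k+1/\lambda_l)/4$, the terms with $k,l\le r$ sum to at most $r/2$. Since $v_{ik}^2\le n\lambda_k$, a term with $l>r$ is at most $n\lambda_l$, which tends to zero. The same holds when $k>r$. At all large times, therefore,

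$$
\det L_0\ge2^{d-r+1/2}\,\Gamma(M).
$$

The function $\Gamma$ is a product of nonnegative powers of operator norms of exterior powers. So $\Gamma(P^{1/2}MP^{1/2})\le\Gamma(P)\Gamma(M)$. For some constant $C$ depending on the orbit, and all $t\ge1$,

$$
\det D\Psi^t(P_0)\ge C^{-1}\,2^{(d-r+1/2)t}\,\Gamma(P_t). \tag{5}
$$

*Step 2: the range of the eigenvalues.* Since $M\preceq I$, we have $P_t\preceq P_0$. From (1) and $b_i\le1$, we get $M'\succeq M^2$. So the smallest eigenvalue of $P_t$ is at least $e^{-C2^t}$, after enlarging $C$.

Let $U$ have rows $u_i^\top$. Each step multiplies the diagonal entries of $UP_tU^\top$ by $b_i^2\ge1/n$. The $r$-th eigenvalue of $R_t=\mathsf N(UP_tU^\top)$ is bounded below. So the $r$-th eigenvalue of $P_t$ is at least a constant times $n^{-t}$. Enlarging $C$ again and using $r\ge2$, we have for all $t\ge1$

$$
|x_k(P_t)|\le Ct\ \ (k\le r),\qquad |x_k(P_t)|\le C2^t\ \ (k>r),\qquad\omega(R_t)>1/C. \tag{6}
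$$

*Step 3: the volume.* Let $E_{r,C}$ be the set of $P_0$ that satisfy (5) and (6) for all $t\ge1$. Changing variables and applying Lemma 2.2,

$$
\operatorname{vol}(E_{r,C})=O\big(2^{-(d-r+1/2)t}\cdot t^r\,2^{(d-r)t}\big).
$$

The right side tends to zero. Taking the union over $r\ge2$ and integer $C$ shows that almost every limit has rank one. A correlation matrix of rank one is a sign matrix.

Finally, update (1) keeps the origin in the convex hull of the vectors if it starts there. The vectors then cannot all converge to one point, so the limit is not $\mathbf 1\mathbf 1^\top$. $\square$

**Corollary 4.2.** *Suppose the multiset $\{u_i\}$ spans $\mathbb R^d$ and is invariant under negation. Then CONCOR converges from every $R(P_0)$, and it converges to a split for almost every $P_0$.*

**Proof.** Update (1) preserves the symmetry. So $\mu=0$ at every step, and CONCOR coincides with Cosine. $\square$

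This covers, for example, nonconstant binary variables that are each listed together with their complement.

## 5 Convergence of CONCOR for three columns

When the data have three columns, the centered rows lie in a plane. In the plane, undamped CONCOR has a Lyapunov function.

**Additional notations.** For $v_i\ne v_j$, let $q_{ij}=(v_i-v_j)/|v_i-v_j|$. Pairs with $v_i=v_j$ contribute zero to the averages below. Then

$$
\Sigma=\mathbb E\big[(1-R_{ij})\,q_{ij}q_{ij}^\top\big]. \tag{7}
$$

**A bound for one pair.** Apply (1), in any dimension, with any $B\succeq0$ such that $b_i,b_j>0$ and $q_{ij}$ lies in the range of $B$. Let $B^+$ be the pseudoinverse. Then

$$
1-R_{ij}'\ge\frac{1-R_{ij}}{b_ib_j\,q_{ij}^\top B^+q_{ij}}. \tag{8}
$$

To see this, let $y=v_i/b_i-v_j/b_j$. By Cauchy–Schwarz,

$$
2(1-R'_{ij})=y^\top By\ge\frac{\langle q_{ij},y\rangle^2}{q_{ij}^\top B^+q_{ij}}.
$$

Also $\langle q_{ij},y\rangle=\frac12|v_i-v_j|(1/b_i+1/b_j)\ge|v_i-v_j|/\sqrt{b_ib_j}$.

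**Theorem 5.1.** *For every $n$, CONCOR converges from every correlation matrix $R_0\ne\mathbf 1\mathbf 1^\top$ of rank at most two.*

**Proof.** Take $d=2$. If there are only two distinct vectors, then $\Sigma$ has rank one. In that case $R_1$ is a split, and a split is a fixed point.

Otherwise there are three distinct points on the circle, which are not collinear. So $\Sigma$ is invertible at every step. We rescale $P_t$ to have determinant one.

*Step 1: a Lyapunov function.* Define

$$
\Lambda(P)=\mathbb E\left[\mathbf 1_{\{u_i\ne u_j\}}\log\frac{|u_i|_P^2\,|u_j|_P^2\,(1-R(P)_{ij})}{\det P}\right].
$$

This function is real-analytic and invariant under scaling of $P$. Replace $P$ by $P^{1/2}BP^{1/2}$, for any $B\succ0$. For one pair of distinct vectors, let

$$
k_{ij}=\frac{b_ib_j(1-R'_{ij})}{1-R_{ij}}.
$$

In the plane, $b_i^2b_j^2(1-R_{ij}'^2)=(1-R_{ij}^2)\det B$. Hence

$$
2b_ib_j=(1-R_{ij})\,k_{ij}+(1+R_{ij})\,\frac{\det B}{k_{ij}}.
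$$

By concavity of the logarithm, the term of this pair in $\Lambda$ changes by

$$
\log\frac{b_ib_jk_{ij}}{\det B}=\log\Big(\frac{1-R_{ij}}2\cdot\frac{k_{ij}^2}{\det B}+\frac{1+R_{ij}}2\Big)\ge\frac{1-R_{ij}}2\log\frac{k_{ij}^2}{\det B}.
$$

By (8), $k_{ij}\ge1/(q_{ij}^\top B^{-1}q_{ij})$. Jensen's inequality with weights $(1-R_{ij})/\tau$, together with (7), gives

$$
\Lambda(P^{1/2}BP^{1/2})-\Lambda(P)\ge\tau\log\frac{\tau}{\operatorname{tr}(\Sigma B^{-1})\sqrt{\det B}}. \tag{9}
$$

Let $h=\frac12\log(\lambda_1/\lambda_2)$, where $\lambda_1\ge\lambda_2$ are the eigenvalues of $\Sigma$. Taking $B=\Sigma$ shows that one CONCOR step increases $\Lambda$ by at least $\tau\log\cosh h$.

Both sides of (9) vanish at $B=I$, so their derivatives agree there. Thus the derivative of $\Lambda$ in the direction $P^{1/2}HP^{1/2}$ is $\langle\Sigma-\frac\tau2I,H\rangle$.

*Step 2: $(P_t)$ has an accumulation point.* Near that point, $h$ is bounded and $\tau$ is bounded below. The step length is then of order $h$, the gradient of $\Lambda$ is $O(h)$, and the increase of $\Lambda$ is at least a constant times $h^2$. By Lemma 2.3, $P_t$ converges, and so does $R_t$.

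*Step 3: $(P_t)$ has no accumulation point.* Now $\ell_1/\ell_2\to\infty$. Let $\Omega$ be the set of accumulation points of $(R_t)$. It is compact. By Lemma 3.4 it avoids $\mathbf 1\mathbf 1^\top$, so CONCOR is continuous near $\Omega$ and maps $\Omega$ into itself. If $\Omega$ contains a matrix of rank one, that matrix is a split, and Lemma 3.5 gives convergence. Assume that it contains none.

Along a subsequence where the top eigenvector of $P_t$ tends to $o$, every $v_i$ with $\langle u_i,o\rangle\ne0$ tends to $\pm o$. The remaining $u_i$ lie on one line. So every matrix in $\Omega$ comes from vectors

$$
v_i=\alpha_ia+\beta_ib,\qquad(\alpha_i,\beta_i)\in\{(\pm1,0),(0,\pm1)\},
$$

where $a,b$ are unit vectors with $\langle a,b\rangle=\tanh y$ for some real $y$.

There are finitely many patterns $(\alpha_i,\beta_i)_i$. Fix one that occurs in $\Omega$, and let $C$ be the covariance matrix of the pairs $(\alpha_i,\beta_i)$. If $G$ is the Gram matrix of $a,b$, one step keeps the pattern and replaces $G$ by $\mathsf N(GCG)$. We have $\det C>0$, since otherwise the next matrix has rank one. Direct computation gives

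$$
\sinh y'=\frac{\frac12(C_{11}+C_{22})\sinh2y+C_{12}\cosh2y}{\sqrt{\det C}}=K\sinh(2y+y_0).
$$

Here $y_0$ and $K>0$ are constants, with

$$
K^2=\frac{\frac14(C_{11}+C_{22})^2-C_{12}^2}{\det C}\ge1.
$$

It follows that $dy'/dy\ge2$. The values of $y$ that occur in $\Omega$ with this pattern form a compact set that is mapped into itself. Such a set is a single fixed point.

So $\Omega$ is a finite set of fixed points. By continuity, $R_{t+1}-R_t\to0$. A bounded sequence with vanishing steps and finitely many accumulation points converges. $\square$

## 6 Additional related work

**Iterated correlations.** Schwartz [15] analyzed iterated covariances through matrix powers. That iteration omits the diagonal normalization, which is the source of the difficulty here. Chen [8] studied the reduction in rank and used the rank-two stage for seriation. Alhajj Hassan gave a large experimental study [2], quantitative local results [4] and the global theorem for $n=3$ [3]. The closest result to ours is [10], which proves convergence for $n=4$, with a sign matrix as the limit for almost every input.

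**Volume arguments.** Deducing convergence of almost every orbit from the expansion of a measure is the idea behind Rantzer's dual Lyapunov theorem [14]. Our contribution is to find such a measure on the space of metrics, through the trace identity (3) and Lemma 2.2.

**Gradient arguments.** The use of the Łojasiewicz inequality in Theorems 4.1(a) and 5.1 follows [1]. The same inequality is used to prove clustering in self-attention dynamics [9]. Replacing $M^{1/2}$ by $M^{-1/2}$ in the cosine update gives Tyler's iteration [16], which spreads the vectors out instead of clustering them.

## 7 Concluding remarks

This paper proved global convergence theorems for iterated similarities with any number of objects. Two changes to CONCOR each guarantee a split for almost every initial metric: damping the update, or centering the data once and then using cosine similarity. Without either change, CONCOR converges on three-column data and on data closed under negation.

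**Generalization.** Theorems 3.2 and 4.1 allow repeated vectors. They therefore also cover objects with positive rational weights.

**Limitation.** We did not optimize the constant $1/8$ or the polynomial in the running time. The proof of Lemma 3.3 controls second-order terms in $\eta$ and does not reach the undamped update. Whether undamped CONCOR converges to a split for almost every input, for every $n$, remains open.

## A Missing proofs for Damped-CONCOR

### A.1 Proof of Lemma 3.4

By (7), (8) and Cauchy–Schwarz,

$$
\tau'\ge\frac{\tau^2}{\max_ib_i^2\cdot\operatorname{tr}(\Sigma B^+)}. \tag{10}
$$

If $I\preceq B\preceq2I$, this gives $\tau'\ge\tau/2$. Taking $B=P$ proves the last claim.

For $i\ne j$, we have $1-R_{ij}\le|w_i|^2+|w_j|^2\le n\tau$. The quantity $v_i^\top\Sigma v_i$ is the variance of row $i$ of $R$, so it is at most $n^2\tau^2$.

*CONCOR.* Take $B=\Sigma$, whose range contains every $q_{ij}$. Since $\operatorname{rank}\Sigma\le n$, (10) gives $\tau'\ge n^{-3}$.

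*Damped-CONCOR.* Here $b_i^2\le1+\eta n^2\tau^2$, and

$$
\operatorname{tr}(\Sigma B^{-1})\le\tau-\tfrac\eta2\operatorname{tr}\Sigma^2\le\tau\Big(1-\frac{\eta\tau}{2n}\Big).
$$

So $\tau'\ge\tau$ when $\tau\le1/(2n^3)$, and $\tau'\ge\tau/2$ always. Induction finishes the proof. $\square$

### A.2 Proof of Lemma 3.5

Let $\beta^2$ be the variance of $(s_i)$, so $2/n\le\beta^2\le1$. Write $v_i=s_iv_1+\xi_i$. Then

$$
|\xi_i|\le\sqrt2\,\omega(R)\le\beta/20.
$$

The triangle inequality gives $\sqrt\tau\le1.05\,\beta$. Restricting $\Sigma$ to $v_1^\perp$ gives $\sqrt{\lambda_2(\Sigma)}\le\beta/20$.

For all $i,k$ we have $|s_iR_{ik}-s_k|\le\beta/10$. So $R$ has the sign pattern $ss^\top$. After centering, the function $k\mapsto s_iR_{ik}$ is within root-mean-square distance $\beta/10$ of the centered vector $s$. Therefore

$$
v_i^\top\Sigma v_i\ge0.81\,\beta^2,\qquad s_is_j\,v_i^\top\Sigma v_j>0.
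$$

Both updates thus keep the sign pattern. Comparing the areas spanned by a pair of vectors before and after (1) gives

$$
\omega(R')\le\frac{\sqrt{\lambda_1(B)\lambda_2(B)}}{\min_ib_i^2}\,\omega(R).
$$

For CONCOR, the factor is at most $1.05/(20\cdot0.81)<1/2$. For Damped-CONCOR, it is at most

$$
\frac{e^{\eta\tau/2}}{1+0.81\,\eta\beta^2}\le e^{(0.552-0.768)\eta\beta^2}\le e^{-2\eta/(5n)}.\qquad\square
$$

## B Missing proof for the convergence criterion

**Proof of Lemma 2.3.** Let $\Delta_t=f(z_*)-f(z_t)$, which decreases to zero. The Łojasiewicz inequality (see [1]) gives $c'>0$ and $\theta\in(0,1)$ such that

$$
|\nabla f(z)|\ge c'|f(z_*)-f(z)|^\theta
$$

near $z_*$. Fix a ball around $z_*$ on which this inequality and the hypotheses of the lemma hold.

Let $z_t$ lie in this ball. If $\Delta_t=0$, then $z_{t+1}=z_t$. Otherwise, concavity gives

$$
\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)\Delta_t^{-\theta}(\Delta_t-\Delta_{t+1})\ge(1-\theta)c^2c'\,|z_{t+1}-z_t|.
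$$

So the length of the path from time $t$ up to its first exit from the ball is $O(\Delta_t^{1-\theta})$. Choose $t$ with $z_t$ sufficiently close to $z_*$. Then the path never leaves the ball and has finite length. It converges, and its limit is $z_*$. $\square$
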